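# Covariate Tails Determine the Number of Rounds in Distributed Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton-type estimators are valued for reaching the accuracy of the pooled data after a few rounds of short messages. We determine how few rounds are possible for logistic regression in growing dimension. Suppose that $M$ workers hold $n$ observations each, that the $p$ covariates have $q\ge4$ bounded moments in every direction, and that the target is the minimizer of the expected logistic loss. We prove that every $K$-round protocol exchanging at most a small multiple of $(p/K)^2$ bits has worst-case error at least $(p/n)^{(q-1)^K/2}$, up to logarithmic factors for fixed $K$. Messages and local computations are otherwise arbitrary. A one-pass algorithm that uploads one vector per worker attains this exponent until its error reaches a fixed power of $1/M$. When $\log^2M\le n/p\le M$, statistical efficiency therefore takes $\log_{q-1}\{\log M/\log(n/p)\}+O(1)$ rounds. The number of stages given by the contraction bound for distributed quasi-Newton estimation can thus be reduced to its logarithm, and no further.

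## 1. INTRODUCTION

Large datasets are commonly stored on many worker computers that communicate through a central computer. Each synchronization of such a system is slow, and a $p\times p$ matrix is often too large to transmit. A basic aim of distributed statistics is therefore to match the pooled estimator with few rounds and short messages.

We study this aim for logistic regression. There are $N=nM$ independent observations $(X_i,Y_i)\in\mathbb R^p\times\{-1,1\}$, divided evenly among $M$ workers. The target is

$$\theta_0=\operatorname*{argmin}_\theta E\,\ell(X,Y;\theta),\qquad \ell(X,Y;\theta)=\log\{1+\exp(-YX^\top\theta)\}.$$

The logistic model need not be correct. One worker can estimate $\theta_0$ with error of order $\sqrt{p/n}$, and the pooled data give $\sqrt{p/N}$.

Many methods close this gap. Averaging local estimators suffices when $M$ is small (Zhang et al., 2013), and one Newton correction allows a larger $M$ (Huang and Huo, 2019). Iterative methods avoid transmitting Hessians by combining the global gradient with local curvature (Shamir et al., 2014; Jordan et al., 2019; Chen et al., 2022; Fan et al., 2023).

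The distributed quasi-Newton (DQN) method of Wu, Huang and Wang (2023) also avoids matrix inversion, and logistic regression is its leading example. Under eighth-moment conditions, their Corollary 1 states that $K$ stages, or $3K$ rounds, give an efficient estimator if

$$p\sqrt{\log p}/n\to0\quad\text{and}\quad Np^{2K}(\log p)^{K+1}/n^{2K+2}\to0. \tag{1.1}$$

Each stage multiplies their error bound by $p/n$, apart from a logarithm. At that speed, the number of stages needed to pass from local to pooled accuracy is of order

$$\nu=\frac{\log M}{\log(n/p)}.$$

This raises two questions. Can a bounded number of rounds suffice when $\nu$ diverges? Is the number of moments only a convenience of the proof?

Existing lower bounds do not answer these questions. Duchi et al. (2014) and Braverman et al. (2016) bound the number of bits rather than the number of rounds. The multi-round bounds of Arjevani and Shamir (2015) use adversarial local functions and restrict the form of the local computations. Salehkaleybar et al. (2021) treat independent data and arbitrary messages, but only in one round and over an unrestricted class of smooth convex losses. Dagan and Feldman (2020) prove that interaction is necessary for certain convex linear models, again through a one-round bound. We know of no published multi-round bound for the logistic loss with independent data and arbitrary messages.

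We show that the answer to both questions is no. The optimal number of rounds is $\log_{q-1}\nu+O(1)$, where $q$ is the number of moments of the covariates. The logistic loss is analytic, so the obstruction does not come from a lack of smoothness. It persists for every finite $q$, even when each message is long enough to hold many raw observations.

The base $q-1$ has a simple explanation. Observations of scale $L$ may occur with frequency $L^{-q}$. They bend the loss over distances of order $1/L$, and they can move its minimizer by $L^{1-q}$. We construct such observations so that short messages cannot summarize their effect until $\theta_0$ is known to within about $1/L$. One round then improves an error $r$ to no better than about $r^{q-1}$.

Section 2 states the lower bound and presents the matching algorithm. Section 3 works out two asymptotic regimes, and Section 4 discusses what remains open. The proofs are in the Appendix.

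## 2. METHODOLOGY

### *2.1. Model and Communication Protocols*

Let $\phi(t)=\log\{2\cosh(t/2)\}$, so that $\ell(X,Y;\theta)=\phi(X^\top\theta)-YX^\top\theta/2$. All derivatives of $\phi$ are bounded, with $|\phi'|\le1/2$ and $0<\phi''\le1/4$. Write $\mathcal L(\theta)$ for the average loss over the $N$ observations. Put $G(\theta)=E\,\dot\ell(X,Y;\theta)$ and $\Omega(\theta)=E\,\ddot\ell(X,Y;\theta)$, where dots denote derivatives in $\theta$.

Fix an integer $q\ge4$ and set $s=q-1$. Fix also a constant $C_X\ge5E|\xi|^q$, where $\xi$ is standard normal. We impose three conditions.

- **(C1)** (Sampling) The observations are independent and identically distributed.
- **(C2)** (Moments) Every unit vector $v$ satisfies $E(v^\top X)^2\ge1/2$ and $E|v^\top X|^q\le C_X$.
- **(C3)** (Signal) The expected loss has a minimizer $\theta_0$ over $\mathbb R^p$, and $\|\theta_0\|\le1$.

Let $\mathcal P_q$ be the class of distributions satisfying (C2) and (C3).

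These conditions differ from those of Wu et al. (2023) in two ways. First, they bound the moments of $\|\dot\ell\|$ by a constant. If the score covariance has eigenvalues bounded below, that constant must grow with $p$. We therefore bound moments direction by direction, which makes $\sqrt{p/N}$ the benchmark error. Second, we do not assume the information identity between the score covariance and the Hessian.

Let $D_m$ be the data on worker $m$. We allow the central computer an additional sample $D_0$ of size $n$, and we make $D_0$ and a random seed public. A *$K$-round protocol* runs as follows. In round $k$, the workers simultaneously upload binary strings of preassigned lengths. The string of worker $m$ may be any measurable function of $D_m$, the public information, and the transcript $\Pi_{k-1}$ of all earlier uploads. The estimator $\widehat\theta$ is a function of $\Pi_K$ and the public information. Broadcasts are free, and $B$ denotes the total number of uploaded bits.

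We call a sequence of protocols *efficient* if, uniformly over $\mathcal P_q$,

$$\widehat\theta-\theta_0=-\Omega(\theta_0)^{-1}\dot{\mathcal L}(\theta_0)+o_p\big(\sqrt{p/N}\big). \tag{2.1}$$

The first term on the right is the usual linearization of the pooled estimator, and it is $O_p(\sqrt{p/N})$.

### *2.2. A Lower Bound for All Protocols*

**Theorem 1.** *There are absolute constants $c,d_0>0$ with the following property. Let $K\ge1$, $p\le n$ and $d=\lfloor p/(K+1)\rfloor$. Assume that $d\ge\max(d_0,K)$, $2\le M\le d^2$ and $B\le d^2/4000$. Then, for every $K$-round protocol, there is a distribution in $\mathcal P_q$ under which*

$$\|\widehat\theta-\theta_0\|\ \ge\ \Big(\frac{c}{\log M}\sqrt{\frac dn}\,\Big)^{(q-1)^K}$$

*with probability at least $1-e^{-cd}$.*

The proof is in Appendix A.1. For fixed $K$, the permitted communication is a constant fraction of the size of one Hessian matrix. The theorem thus covers any method in which each worker uploads $O(p)$ numbers of $O(\log p)$ bits per round, provided that $M\log p=o(p)$. This includes DQN at that precision, with any local solver and any rule for updating its matrices.

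The hard distribution hides a chain of $K+1$ directions, and each round can uncover only one of them. The chain follows the idea of pointer chasing (Nisan and Wigderson, 1993). Each link is a Gaussian density perturbed periodically along a hidden direction, as in the continuous learning with errors problem of Bruna et al. (2021). The high-moment argument in Lemma 2 is in the spirit of the extractor method of Garg et al. (2018). Dudeja and Hsu (2024) prove related communication bounds for a single hidden direction. Our additions are the realization of the chain through the logistic loss and the control of the rounds across many workers.

### *2.3. A Distributed High-Order Estimator*

We next show that the exponent $(q-1)^K$ is attained. Classical root-finding methods reach order $s$ by inverting a Taylor expansion (Traub, 1964). Each worker will return a noisy but nearly unbiased version of such a step, and averaging will remove the noise. Evaluating Taylor terms on independent subsamples is a known way to reduce bias; see, for example, Koltchinskii and Li (2023).

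From now on, $c,C$ and the constants in $O(\cdot)$ depend only on $q$ and $C_X$. Each worker divides its data into a bounded number of batches of size $b\ge cn$. Fix an expansion point $\theta$ with $\|\theta\|\le1$. The local computation has three steps.

**Step 1.** To apply an approximate inverse Hessian to a vector $v$, set $h_0=0$ and pass through one batch with

$$h_i=\{I_p-\tau\phi''(X_i^\top\theta)X_iX_i^\top\}h_{i-1}+\tau v,\qquad \tau=c/p.$$

Write $\widehat Hv=h_b$. This is the stochastic Neumann series of Agarwal et al. (2017).

**Step 2.** For $2\le j\le s-1$, the $j$th Taylor coefficient of $G$ at $\theta$ is

$$T_j[v_1,\dots,v_j]=\frac1{j!}E\Big\{\phi^{(j+1)}(X^\top\theta)\,X\prod_{l\le j}X^\top v_l\Big\}.$$

Let $\widehat T_j^A[v_1,\dots,v_j]$ be the corresponding average over one batch, with a summand replaced by zero whenever $|\prod_lX_i^\top v_l|>A\prod_l\|v_l\|$. Let $\widehat G$ be the average gradient over one batch.

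**Step 3.** Define $\kappa_0=0$ and $\kappa_{i+1}=q+(q^2+q)\kappa_i$, and put

$$c_0=1/(8\kappa_{s-1}),\qquad \zeta=M^{-c_0},\qquad A_i=\zeta^{-q(1+q\kappa_i)}.$$

Starting from $\widehat\Delta_0=0$, compute for $0\le i\le s-2$

$$\widehat\Delta_{i+1}=-\widehat H\Big\{\widehat G+\sum_{j=2}^{s-1}\widehat T_j^{A_i}\big[\widehat\Delta_i^{(1)},\dots,\widehat\Delta_i^{(j)}\big]\Big\}. \tag{2.2}$$

Here the $\widehat\Delta_i^{(l)}$ are independent copies of $\widehat\Delta_i$. Every copy and every operator in (2.2) uses its own batches.

> **Algorithm 1** (Distributed $K$-round high-order estimator). For $k=1,\dots,K$:
>
> 1. Select $\lceil M^{3/4}\rceil$ workers that have not been used before.
> 2. If $k=1$, each selected worker takes as $\theta$ its own pilot estimator from Lemma 5, computed on a separate batch. Otherwise it takes $\theta=\widehat\theta_{k-1}$.
> 3. Each selected worker uploads $\theta+\widehat\Delta_{s-1}$.
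> 4. The central computer averages the uploads and projects the average onto the unit ball. The result is $\widehat\theta_k$.

Before a vector is uploaded, its coordinates are clipped to $[-M,M]$ and rounded so that the rounding error has norm at most $M^{-2}$. This takes $O\{p\log(pM)\}$ bits. Each worker speaks at most once and makes one pass through its data. It uses $O(np)$ operations and never forms a matrix.

**Theorem 2.** *Assume (C1)–(C3). Let $M\ge C_1$, $n\ge C_1p\log M$ and $1\le K\le M^{1/8}$, where $C_1$ is a sufficiently large constant. Then, with probability at least $1-CM^{-1/8}$,*

$$\|\widehat\theta_K-\theta_0\|\le\Big(C\sqrt{\frac{p\log M}{n}}\,\Big)^{(q-1)^K}+CM^{-c_0}.$$

The proof is in Appendix A.2. As long as the first term dominates, Theorems 1 and 2 give the same power of $p/n$.

### *2.4. The Number of Rounds Needed for Efficiency*

Once the error is $O_p(M^{-c_0})$, we finish with a bounded number of two-round stages of the same form as those of DQN. One fresh group of workers uploads its gradients at the current estimate $\theta$, and their average $g$ is broadcast. A second fresh group, of size $\lceil M^{3/4}\rceil$, uploads the vectors $\widehat H_mg$ from Step 1. Their average is subtracted from $\theta$.

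**Corollary 1.** *Let $M\to\infty$ and $\log^2M\le n/p\le M$. Suppose that each message may contain $B_1$ bits, where $Cp\log p\le B_1\le p^2/(M\log p)$.*

*(i) If $1\le K\le\log_{q-1}\nu-2$, then every $K$-round protocol has, for some distribution in $\mathcal P_q$, an error of at least $M^{-2/9}$ with probability tending to one.*

*(ii) There is an efficient protocol with at most $\log_{q-1}\nu+C$ rounds.*

The proof is in Appendix A.3. Since $\sqrt{p/N}\le M^{-1/2}$, the protocols in part (i) miss even the pooled rate, by a power of $M$. In this range, a bounded number of rounds suffices if and only if $\nu$ is bounded. That is also the range in which a contraction of $p/n$ per stage finishes in boundedly many stages.

## 3. ILLUSTRATIVE EXAMPLES

We specialize the bounds to two regimes, with messages of order $p\log p$ bits.

**Example 1** (Polynomial scaling). Let $p=\lfloor n^{1-\beta}\rfloor$ and $M=\lfloor n^{\beta'}\rfloor$, where $0<\beta\le\beta'<1-\beta$. Fix $K$. By Theorem 1, the best worst-case error is at least $n^{-\beta(q-1)^K/2-o(1)}$. By Theorem 2, this exponent is exact whenever $\beta(q-1)^K\le2c_0\beta'$.

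The pooled rate is $n^{-(\beta+\beta')/2}$, so efficiency in $K$ rounds requires

$$M\le(n/p)^{(q-1)^K-1+o(1)}.$$

With eight moments, one round can support at most $(n/p)^{6+o(1)}$ workers, and two rounds at most $(n/p)^{48+o(1)}$.

**Example 2** (Dimension close to the local sample size). Let $p=\lfloor n/\log^2n\rfloor$ and $M=\lfloor\sqrt n\rfloor$. Both parts of (1.1) hold for every fixed $K$, and the pooled rate is below $n^{-1/4}$.

Nevertheless, Theorem 1 shows that any protocol with a bounded number of rounds has worst-case error at least a fixed power of $1/\log n$. By Corollary 1, efficiency takes $\{1+o(1)\}\log\log n/\log(q-1)$ rounds. Hence no algorithm can extend the guarantee under (1.1) from dimension-free moment constants to the class $\mathcal P_q$, however large $q$ is.

## 4. CONCLUDING REMARKS

We have determined, up to an additive constant, the number of rounds needed for efficient distributed logistic regression with short messages. The moment index of the covariates sets the base of the logarithm. The linear convergence in the DQN error bound can be raised to convergence of order $q-1$, but to no higher order.

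Three questions remain open. First, the hard distributions are misspecified, and we make no claim of a lower bound for a correct logistic model. Second, Theorem 1 needs total communication below a multiple of $(p/K)^2$. It says nothing when far more than $p$ workers each upload a vector. Third, the error exponents in Theorems 1 and 2 agree only above $M^{-c_0}$, and our $c_0$ is small. Finding the optimal error in the last few rounds would remove the additive constant from Corollary 1.

## APPENDIX

## Appendix A: Proofs of the Main Results

### *A.1: Proof of Theorem 1*

Part 1 constructs the hard distributions. Part 2 locates their minimizers. Part 3 shows that the last hidden direction is still unknown after $K$ rounds. Throughout, $d$ exceeds a sufficiently large absolute constant.

**Part 1.** Define

$$\alpha=\frac d{1000},\qquad J=\lfloor d/2\rfloor,\qquad \eta=\sqrt{\alpha/n},\qquad \lambda=\sqrt{8\log M}\ge2.$$

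Put $\epsilon_1=\eta/8$, and for $1\le j\le K$ set

$$L_j=\lambda/\epsilon_j,\qquad w_j=L_j^{-q},\qquad \epsilon_{j+1}=\frac{w_jL_j}{100\lambda}=\frac{\epsilon_j^{s}}{100\lambda^q}.$$

Then $\sum_{j\ge1}w_j\le2(\eta/16)^4\le\eta^2/6$, so $w_0=1-\sum_{j\ge1}w_j\ge1/2$. Solving the recursion and using $q\ge4$ gives

$$\epsilon_{K+1}\ge\big\{\epsilon_1(100\lambda^q)^{-1/(q-2)}\big\}^{s^K}\ge\Big(\frac{\eta}{640\log M}\Big)^{s^K}. \tag{A.1}$$

Divide the coordinates into $K+1$ blocks of size $d$ and a remainder. Write $x^{[j]}$ for block $j$ of a vector $x$. Let $U=(u_1,\dots,u_{K+1})$ consist of unit vectors in $\mathbb R^d$. Under the distribution $P_U$, an observation has type $j\in\{0,\dots,K\}$ with probability $w_j$, and is generated as follows.

- *Type 0.* Here $X\sim N(0,I_p)$ and $\Pr(Y=y\mid X)=\{1+\eta y\operatorname{sgn}(u_1^\top X^{[1]})\}/2$.
- *Type $j\ge1$.* Here $Y$ is a fair sign independent of $X$. We set $X^{[j]}=L_jZ$ and $X^{[j+1]}=L_jZ'$, and all other coordinates are zero. The density of $(Z,Z')$ relative to $N(0,I_{2d})$ is

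$$1-\sin(\lambda u_j^\top Z)\operatorname{sgn}(u_{j+1}^\top Z'). \tag{A.2}$$

The density (A.2) lies in $[0,2]$, and both of its marginals are standard normal. The *null version* of a type is obtained by deleting the term that involves $U$.

For a unit vector $v$, we have $E(v^\top X)^2\ge w_0\ge1/2$ and

$$E|v^\top X|^q\le E|\xi|^q\Big\{1+2\sum_{j=1}^K\big(\|v^{[j]}\|^2+\|v^{[j+1]}\|^2\big)^{q/2}\Big\}\le5E|\xi|^q.$$

Thus (C2) holds. The expected loss is the strictly convex function

$$F(\theta)=E\phi(X^\top\theta)-\tfrac12w_0\eta\sqrt{2/\pi}\;u_1^\top\theta^{[1]}.$$

We have $\phi\ge\phi(0)$ and $\log\cosh x\ge x^2/2-x^4/12$. Hence, for $\|\theta\|=1$,

$$F(\theta)-F(0)\ge w_0\{E\log\cosh(\xi/2)-\eta/2\}\ge w_0(7/64-\eta/2)>0.$$

So (C3) holds, and $P_U\in\mathcal P_q$.

**Part 2.** The function $F$ is invariant under orthogonal maps of block $j$ that fix $u_j$, and under orthogonal maps of the remainder. Its unique minimizer therefore satisfies $\theta_0^{[j]}=a_ju_j$ for some scalars $a_j$. We prove by induction that

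$$|a_j|\ge2\epsilon_j,\qquad1\le j\le K+1. \tag{A.3}$$

The derivative of $F$ at $\theta_0$ along $u_j$ in block $j$ is zero. It is the sum of three contributions.

(a) The $\phi$-term of type 0 contributes $w_0a_jE\phi''(\|\theta_0\|\xi)$, by Gaussian integration by parts. Its absolute value is at most $|a_j|/4$.

(b) Type $j$, which exists only for $j\le K$, contributes at most $w_jL_j/2=(\epsilon_j/\lambda)^s/2\le\epsilon_j/2$ in absolute value.

(c) For $j=1$, the linear term contributes at least $\eta\sqrt{2/\pi}/4\ge3\epsilon_1/2$ in absolute value. For $j\ge2$, write $w=w_{j-1}$ and $L=L_{j-1}$. Type $j-1$ contributes

$$wL\,E\big[\phi'(La_{j-1}\xi+La_j\xi')\,\xi'\{1-\sin(\lambda\xi)\operatorname{sgn}\xi'\}\big],$$

where $\xi,\xi'$ are independent standard normal variables. Deleting $La_j\xi'$ changes this by at most $wL^2|a_j|/4\le|a_j|/4$. What remains is

$$-wL\sqrt{2/\pi}\;E\{\phi'(La_{j-1}\xi)\sin(\lambda\xi)\}.$$

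The induction hypothesis gives $L|a_{j-1}|\ge\lambda$. By Lemma 1, the last display has absolute value at least $100\lambda\epsilon_j\sqrt{2/\pi}/(48\lambda)\ge3\epsilon_j/2$.

Since the contributions sum to zero, $|a_j|/2\ge3\epsilon_j/2-\epsilon_j/2$. This proves (A.3). In particular,

$$\|\widehat\theta-\theta_0\|\le\epsilon_{K+1}\quad\text{implies}\quad\operatorname{dist}\big(u_{K+1},\operatorname{span}\{\widehat\theta^{[K+1]}\}\big)\le1/2. \tag{A.4}$$

**Part 3.** Draw $u_1,\dots,u_{K+1}$ independently and uniformly from the unit sphere. It suffices to show that the second event in (A.4) has probability at most $e^{-cd}$.

*Step 1.* The number of observations of nonzero type in one sample is binomial, with mean at most $\alpha/6$. By the exponential Markov inequality, it exceeds $\alpha$ with probability at most $e^{-\alpha/2}$. We condition on the seed and on all the types, which are independent of $U$. At a cost of $(M+1)e^{-\alpha/2}$ in probability, we assume that each of $D_0,\dots,D_M$ has at most $\alpha$ observations of nonzero type.

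Let $\mathbb P$ be the resulting joint law of $U$ and the data. Let $\mathbb Q_k$ be the law in which all observations of types at least $k$ are drawn from their null versions. Under $\mathbb Q_k$, the data are independent of $(u_{k+1},\dots,u_{K+1})$.

Let $S_{m,k}$ be the set of local datasets that would produce the first $k$ observed messages of worker $m$, in response to $D_0$ and the observed earlier transcript. Given $D_0$, a particular value of $\Pi_k$ occurs exactly when every $D_m$ lies in the corresponding set $S_{m,k}$.

Write $D_m^{<k}$ for the observations of worker $m$ of types below $k$. Hold $S_{m,k}$ and $D_m^{<k}$ fixed, and redraw the other observations of worker $m$. Let $f_{m,k}$ be the probability that the resulting dataset lies in $S_{m,k}$ when the redrawing uses $U$. Let $g_{m,k}$ be this probability when it uses the null versions.

Both quantities are functions of $(U,D_0,D_m^{<k},\Pi_k)$. They are also functions of $(U,D_0,D_m,\Pi_{k-1})$, because $S_{m,k}$ does not involve the other workers' messages in round $k$.

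Set $f_{m,0}=g_{m,0}=1$, and let $\mathcal E_0$ be the whole sample space. For $k\ge1$, define

$$\mathcal B_{m,k}=\big\{f_{m,k}>e^{2\alpha/M}g_{m,k}^{1-1/J}\big\},\qquad \mathcal E_k=\Big\{\prod_{m=1}^Mf_{m,k}\ge2^{-B}e^{-\alpha}\Big\}\setminus\bigcup_{m=1}^M\mathcal B_{m,k}.$$

On $\mathcal E_k$, we have $f_{m,k}/g_{m,k}\le e^{4\alpha/M}f_{m,k}^{-1/(J-1)}$. Each $f_{m,k}$ is at most one, and $B\le(J-2)\alpha$. Hence every set $\mathcal A$ of workers satisfies

$$\prod_{m\in\mathcal A}\frac{f_{m,k}}{g_{m,k}}\le e^{4\alpha}(2^Be^\alpha)^{1/(J-1)}\le e^{5\alpha}\quad\text{on }\mathcal E_k. \tag{A.5}$$

*Step 2.* We bound $\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)$ for $1\le k\le K$. The product $\prod_mf_{m,k}$ is the conditional probability of the observed $\Pi_k$, given $U$, $D_0$ and all the $D_m^{<k}$. There are at most $2^B$ transcripts. The product is therefore below $2^{-B}e^{-\alpha}$ with probability at most $e^{-\alpha}$.

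Now fix $m$. The events $\mathcal E_{k-1}$ and $\mathcal B_{m,k}$ are determined by

$$\big(U,\ D_0,\ D_m,\ (D_{m'}^{<k-1})_{m'\ne m},\ \Pi_{k-1}\big).$$

The density of this collection under $\mathbb P$, relative to $\mathbb Q_{k-1}$, is

$$\Lambda\prod_{m'\ne m}\frac{f_{m',k-1}}{g_{m',k-1}},$$

where $\Lambda$ is the likelihood ratio of the observations of types at least $k-1$ in $D_0$ and $D_m$.

Under the null version, the likelihood ratio of one observation has second moment $1+\eta^2$ for type 0, and at most 2 for the other types. Hence

$$E_{\mathbb Q_{k-1}}\Lambda^2\le\{(1+\eta^2)^n2^\alpha\}^2\le e^{4\alpha}.$$

Under $\mathbb Q_{k-1}$, the pair $(S_{m,k},D_m^{<k})$ is independent of $(u_k,\dots,u_{K+1})$. Applying Lemma 2 to the section of $S_{m,k}$ at $D_m^{<k}$ gives $\mathbb Q_{k-1}(\mathcal B_{m,k})\le e^{-30\alpha}$. By (A.5) and the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal E_{k-1}\cap\mathcal B_{m,k})\le e^{5\alpha}e^{2\alpha}e^{-15\alpha}=e^{-8\alpha}.$$

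Summing over $m$ and $k$ yields $\mathbb P(\mathcal E_K^c)\le K(e^{-\alpha}+Me^{-8\alpha})$.

*Step 3.* On $\mathcal E_K$, the density of $(U,D_0,(D_m^{<K})_m,\Pi_K)$ relative to $\mathbb Q_K$ is at most $2^\alpha e^{5\alpha}$. The factor $2^\alpha$ accounts for the type-$K$ observations in $D_0$.

Under $\mathbb Q_K$, the estimator is independent of $u_{K+1}$. By (B.1) below, the second event in (A.4) then has $\mathbb Q_K$-probability at most $e^{-40\alpha}$. Its unconditional probability is therefore at most

$$(M+1)e^{-\alpha/2}+K(e^{-\alpha}+Me^{-8\alpha})+e^{-34\alpha}\le e^{-cd}.$$

The same bound holds for at least one fixed $U$. Together with (A.1) and (A.4), this proves the theorem. ∎

### *A.2: Proof of Theorem 2*

**Part 1.** We first study (2.2) without sampling noise. Fix $\|\theta\|\le1$, and put $\Delta^*=\theta_0-\theta$ and $r=\|\Delta^*\|\le2$. Define

$$\Phi(\Delta)=-\Omega(\theta)^{-1}\Big\{G(\theta)+\sum_{j=2}^{s-1}T_j[\Delta,\dots,\Delta]\Big\}.$$

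Since $G(\theta_0)=0$, Lemma 3 gives $\Phi(\Delta^*)=\Delta^*+O(r^s)$. The map $\Phi$ has no linear term, so its Lipschitz constant on a ball of radius $O(r)$ about zero is $O(r)$. By induction, the iterates $\Delta_0=0$ and $\Delta_{i+1}=\Phi(\Delta_i)$ satisfy

$$\|\Delta_i-\Delta^*\|\le Cr^{i+1},\qquad0\le i\le s-1. \tag{A.6}$$

**Part 2.** We show by induction that

$$\|E\widehat\Delta_i-\Delta_i\|\le C\zeta,\qquad(E\|\widehat\Delta_i\|^2)^{1/2}\le C\zeta^{-\kappa_i}. \tag{A.7}$$

The case $i=0$ is trivial. The copies in (2.2) are independent and $T_j$ is multilinear. Lemma 4 therefore gives

$$E\widehat T_j^{A_i}\big[\widehat\Delta_i^{(1)},\dots,\widehat\Delta_i^{(j)}\big]=T_j[E\widehat\Delta_i,\dots,E\widehat\Delta_i]+O\big(A_i^{-1/q}\zeta^{-q\kappa_i}\big)=T_j[\Delta_i,\dots,\Delta_i]+O(\zeta).$$

The root mean square of the same vector is at most $CA_i\zeta^{-q\kappa_i}=C\zeta^{-\kappa_{i+1}}$. Moreover, $\widehat G$ is unbiased and $E\|\widehat G\|^2\le C(1+p/b)\le C$. Finally, $\widehat H$ is independent of its argument. Lemma 4 and the inequality $M^{-1}\le\zeta$ now give (A.7) for $i+1$.

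Combining (A.6) and (A.7), the vector $V=\theta+\widehat\Delta_{s-1}$ satisfies

$$\|EV-\theta_0\|\le C(\|\theta-\theta_0\|^s+\zeta),\qquad E\|V\|^2\le CM^{1/4}. \tag{A.8}$$

**Part 3.** Let $r_0=C\sqrt{p\log M/n}$ be the radius in Lemma 5, and let $r_k=\|\widehat\theta_k-\theta_0\|$ for $k\ge1$. Given the past, the vectors computed in round $k$ are independent and identically distributed. By (A.8), their mean is within $C(r_{k-1}^s+\zeta)$ of $\theta_0$. For $k=1$, this uses the bound $E\|\theta-\theta_0\|^s\le r_0^s+2^s/M$ for the pilot.

Their average has total variance at most $CM^{1/4-3/4}$. By Chebyshev's inequality, it is within $M^{-1/8}\le\zeta$ of its mean, except with probability $CM^{-1/4}$. The probability that any upload is clipped is at most $CM^{-3/4}$, and rounding adds at most $M^{-2}$. Projection onto the unit ball does not increase the error.

Thus, with probability at least $1-CM^{-1/8}$, we have $r_k\le C_2\max(r_{k-1}^s,\zeta)$ for all $k\le K$, where $C_2\ge1$ is a constant. The numbers $x_k=C_2r_k$ satisfy $x_k\le\max(x_{k-1}^s,C_2^2\zeta)$. If $C_1$ is large, both $x_0$ and $C_2^2\zeta$ are at most one. Hence $x_K\le\max(x_0^{s^K},C_2^2\zeta)$, which is the claim. ∎

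### *A.3: Proof of Corollary 1*

Write $\gamma=p/n$, so that $\gamma^\nu=1/M$ and $\log M\le\gamma^{-1/2}$. The condition on $B_1$ implies $M\le p$.

**Part 1.** For large $M$, the condition in (i) gives $K\le\log\log p$ and $K+1\le\log M$. Therefore $B\le Kp^2/\log p\le d^2/4000$, and Theorem 1 applies. The base of its bound is at least $c\gamma^{1/2}(\log M)^{-3/2}\ge c\gamma^{5/4}\ge\gamma^2$. The error is thus at least

$$\gamma^{2s^K}\ge\gamma^{2\nu/s^2}=M^{-2/s^2}\ge M^{-2/9}.$$

**Part 2.** Run Algorithm 1 for $\lceil\log_s\nu\rceil+1$ rounds. The base in Theorem 2 is at most $C\gamma^{1/4}\le\gamma^{1/5}$. The resulting error is therefore $O_p(M^{-1/5}+M^{-c_0})=O_p(M^{-c_0})$.

Consider one further stage as in Section 2.4, started at $\theta$ with $r=\|\theta-\theta_0\|$. Let $\mathcal A$ be the group that computes gradients, let $\mathcal L_{\mathcal A}$ be its average loss, and put $\delta=\{p/(n|\mathcal A|)\}^{1/2}$. The group is independent of $\theta$, so Lemma 3 gives

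$$g=\Omega(\theta_0)(\theta-\theta_0)+\dot{\mathcal L}_{\mathcal A}(\theta_0)+O_p(r^2+r\delta),\qquad\|g\|=O_p(r+\delta).$$

By Lemmas 3 and 4, the average of the vectors $\widehat H_mg$ equals $\Omega(\theta_0)^{-1}g+O_p\{(r+M^{-3/8})\|g\|\}$. The largest upload has norm $O_p(\sqrt M)$, so clipping has vanishing probability. After rounding, the new estimate satisfies

$$\theta^+-\theta_0=-\Omega(\theta_0)^{-1}\dot{\mathcal L}_{\mathcal A}(\theta_0)+O_p\{(r+M^{-3/8})(r+\delta)+M^{-2}\}. \tag{A.9}$$

Run $\lceil1/c_0\rceil$ such stages with $|\mathcal A|=\lceil M^{1-c_0}\rceil$, projecting onto the unit ball after each. Since $n/p\le M$,

$$M^{-1}\le\sqrt{p/N}\le\delta\le M^{c_0/2}\sqrt{p/N}\le M^{-c_0}.$$

By (A.9), each stage replaces $r$ by $O_p(M^{-c_0}r+\delta)$. At the end, $r=O_p(M^{c_0/2}\sqrt{p/N})$.

Only $o(M)$ workers have been used so far. Run one last stage with $|\mathcal A|=\{1-o(1)\}M$ and no projection. The remainder in (A.9) is then $o_p(\sqrt{p/N})$. Moreover,

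$$E\|\dot{\mathcal L}_{\mathcal A}(\theta_0)-\dot{\mathcal L}(\theta_0)\|^2\le Cp\Big(\frac1{n|\mathcal A|}-\frac1N\Big)=o(p/N).$$

All these bounds are uniform over $\mathcal P_q$, which proves (2.1). ∎

## Appendix B: Auxiliary Lemmas

**Lemma 1.** *If $|t|\ge\lambda\ge2$, then $|E\{\phi'(t\xi)\sin(\lambda\xi)\}|\ge1/(48\lambda)$.*

*Proof.* Since $\phi'$ is odd, assume $t>0$. We use the classical sine transform

$$\phi'(x)=\tfrac12\tanh(x/2)=\int_0^\infty\frac{\sin(yx)}{\sinh(\pi y)}\,dy.$$

By Fubini's theorem and the substitution $v=ty$, the expectation equals

$$\int_0^\infty\frac{e^{-(v-\lambda)^2/2}-e^{-(v+\lambda)^2/2}}{2t\sinh(\pi v/t)}\,dv.$$

The integrand is nonnegative. On $[\lambda-1,\lambda]$, its numerator is at least $e^{-1/2}-e^{-9/2}>1/2$. On the same interval, convexity gives $t\sinh(\pi v/t)\le v\sinh\pi\le12\lambda$. ∎

The next lemma uses a geometric fact. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $P$ be an orthogonal projection of rank $k$. Lemma 2.2 of Dasgupta and Gupta (2003) states that

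$$\Pr(\|Pu\|^2\le tk/d)\le\exp\{k(1-t+\log t)/2\},\qquad0<t<1.$$

Taking $t=1/2$ and $k\ge d/2$, every subspace $W$ of dimension at most $d/2$ satisfies

$$\Pr\{\operatorname{dist}(u,W)\le1/2\}\le e^{-d/25}=e^{-40\alpha}. \tag{B.1}$$

**Lemma 2.** *Use the notation and assumptions of Appendix A.1, and let $1\le k\le K$. Consider at most $\alpha$ independent observations with fixed types in $\{k,\dots,K\}$. Let $P_\omega$ be their law given $\omega=(u_k,\dots,u_{K+1})$, and let $P_0$ be their null law. For every event $S$, the set*

$$\mathcal W=\big\{\omega:P_\omega(S)>e^{2\alpha/M}P_0(S)^{1-1/J}\big\}$$

*has uniform measure at most $e^{-30\alpha}$.*

*Proof.* Suppose otherwise, and let $\rho$ be the uniform measure conditioned on $\mathcal W$. Put $\Lambda_\omega=dP_\omega/dP_0$, so that $0\le\Lambda_\omega\le2^\alpha\le e^\alpha$. Let $\bar\Lambda=\int\Lambda_\omega\,d\rho(\omega)$. If $\omega^1,\dots,\omega^J$ are independent draws from $\rho$, then

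$$E_0\bar\Lambda^J=E_{\omega^1,\dots,\omega^J}\,E_0\prod_{l=1}^J\Lambda_{\omega^l}.$$

Call an index $l$ *separated* if, for every $k\le j\le K$, the distance from $u_j^l$ to the span of $u_j^1,\dots,u_j^{l-1}$ exceeds $1/2$. By (B.1), given the earlier draws, $l$ fails to be separated with probability at most $e^{30\alpha}Ke^{-40\alpha}=Ke^{-10\alpha}$.

Fix the draws, and bound $\Lambda_{\omega^l}$ by $e^\alpha$ for each index that is not separated. The null expectation of the remaining product factorizes over the observations. An observation of type $j$ contributes

$$E_0\prod_{l\text{ separated}}\big\{1-\sin(\lambda Z^\top u_j^l)\operatorname{sgn}(Z'^\top u_{j+1}^l)\big\}.$$

Let $l$ be the largest separated index. Condition on $Z'$ and on the projection of $Z$ onto the span of $u_j^1,\dots,u_j^{l-1}$. This fixes all earlier factors, which are nonnegative. The variable $Z^\top u_j^l$ remains Gaussian, with variance greater than $1/4$. Therefore $\sin(\lambda Z^\top u_j^l)$ has conditional mean at most $e^{-\lambda^2/8}=1/M$ in absolute value.

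The last factor can thus be replaced by $1+1/M$. Repeating the argument does the same for every factor.

There are at most $\alpha$ observations, so each separated index costs at most $e^{\alpha/M}$ in total. Averaging successively over $\omega^J,\dots,\omega^1$ gives

$$E_0\bar\Lambda^J\le\big(e^{\alpha/M}+Ke^{-9\alpha}\big)^J\le e^{2\alpha J/M}.$$

The last step uses $Ke^{-9\alpha}\le\alpha/M$, which holds for large $d$ because $K\le d$ and $M\le d^2$. By Hölder's inequality,

$$\int P_\omega(S)\,d\rho(\omega)=E_0(\bar\Lambda1_S)\le e^{2\alpha/M}P_0(S)^{1-1/J}.$$

This contradicts the definition of $\mathcal W$. ∎

**Lemma 3.** *Assume (C2), and let $\|\theta\|,\|\theta'\|\le1$. There is a constant $\mu>0$ such that $\mu I_p\preceq\Omega(\theta)\preceq CI_p$. Moreover,*

$$\|\Omega(\theta)-\Omega(\theta')\|\le C\|\theta-\theta'\|,\qquad\|T_j[v_1,\dots,v_j]\|\le C\prod_l\|v_l\|,$$

$$\Big\|G(\theta+\Delta)-G(\theta)-\Omega(\theta)\Delta-\sum_{j=2}^{s-1}T_j[\Delta,\dots,\Delta]\Big\|\le C\|\Delta\|^s,$$

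$$E\|\dot\ell(\theta)\|^2\le Cp,\qquad E\{\|X\|^2(v^\top X)^2\}\le Cp\|v\|^2,\qquad E\|\dot\ell(\theta)-\dot\ell(\theta')\|^2\le Cp\|\theta-\theta'\|^2.$$

*Proof.* By Hölder's inequality, a product of at most $q$ unit-norm linear forms in $X$ has expected absolute value at most $C$. The derivatives of $\phi$ are bounded. Testing against a unit vector therefore gives the upper bound on $\Omega$ and the first two displays. In particular, the Taylor remainder involves $s+1=q$ linear forms. The third display follows by summing over coordinates.

Finally, for a unit vector $v$ and $R>0$,

$$v^\top\Omega(\theta)v\ge\phi''(R)\,E\big[(v^\top X)^21\{|X^\top\theta|\le R\}\big]\ge\phi''(R)(1/2-C/R^2).$$

Taking $R$ to be a large constant completes the proof. ∎

**Lemma 4.** *Under the assumptions of Theorem 2, for fixed vectors and $A\ge1$,*

$$\|E\widehat H-\Omega(\theta)^{-1}\|\le M^{-1},\qquad E\|\widehat Hv\|^2\le C\|v\|^2,$$

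$$\big\|E\widehat T_j^A[v_1,\dots,v_j]-T_j[v_1,\dots,v_j]\big\|\le CA^{-1/q}\prod_l\|v_l\|,\qquad E\big\|\widehat T_j^A[v_1,\dots,v_j]\big\|^2\le CA^2\prod_l\|v_l\|^2.$$

*Proof.* Write $\Omega=\Omega(\theta)$. Independence gives $E\widehat H=\Omega^{-1}\{I_p-(I_p-\tau\Omega)^b\}$. The bias is therefore at most $\mu^{-1}e^{-\tau\mu b}$, which is below $M^{-1}$ when $C_1$ is large.

By Lemma 3, if the constant in $\tau=c/p$ is small, every fixed vector $h$ satisfies

$$E\|\{I_p-\tau\phi''(X^\top\theta)XX^\top\}h\|^2\le(1-2\tau\mu+C\tau^2p)\|h\|^2\le(1-\tau\mu)\|h\|^2.$$

Minkowski's inequality and induction on $i$ then give $(E\|h_i\|^2)^{1/2}\le2\|v\|/\mu$.

For the Taylor terms, we may take the $v_l$ to be unit vectors. Put $R=\prod_lX^\top v_l$. For a unit vector $u$,

$$E\big[|R|\,1\{|R|>A\}\,|u^\top X|\big]\le A^{-1/j}E\big(|R|^{1+1/j}|u^\top X|\big)\le CA^{-1/q}.$$

The last step is Hölder's inequality, since the total degree is $j+2\le q$. This bounds the bias. The mean has norm at most $C$, and the total variance is at most $CA^2p/b\le CA^2$. ∎

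**Lemma 5.** *Under the assumptions of Theorem 2, one pass through one batch gives a pilot $\theta$ in the unit ball such that $\|\theta-\theta_0\|\le r_0=C\sqrt{p\log M/n}$ with probability at least $1-1/M$.*

*Proof.* Divide the batch into $R=\lceil8\log M\rceil$ parts. On each part, run stochastic gradient descent with steps $1/(\mu i)$ and projection onto the unit ball. For a $\mu$-strongly convex objective whose stochastic gradients have second moment at most $Cp$, the $i$th iterate has mean squared error $O(p/i)$ (Nemirovski et al., 2009, Section 2.1). Each run therefore ends within $r_0/3$ of $\theta_0$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs do so, except with probability $e^{-R/8}\le1/M$.

Following the selection rule in Hsu and Sabato (2016), choose the endpoint that is the center of the smallest ball containing more than half of the endpoints. On the event above, this ball has radius at most $2r_0/3$ and contains a point within $r_0/3$ of $\theta_0$. ∎
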